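\documentclass[reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lema}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rmaj}{R_{\mathrm{maj}}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\osc}{osc}

\title[Optimality of the Majority Rule]
{Broadcasting on Random Trees: Optimality of the Majority Rule among Local Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colour is passed along the edges of a random recursive tree with $n$ vertices, and each edge flips it with probability $q$. The root is hidden, and its colour has to be guessed. On the uniform recursive tree the majority rule is useless for $q\ge1/4$, although reconstruction is possible for every $q<1$. We ask whether a better way of voting closes this gap. Every vertex may cast an arbitrary real-valued vote that depends on its coloured neighbourhood of radius $r$, and the sign of the total decides. We prove that, for every $q\in(0,1)$, no such rule has a smaller limiting error than the plain majority if $r\le(1-\varepsilon)\log_2\log\log n$. This radius is sharp: if $r-\log_2\log\log n\to\infty$, then voting attains the Bayes risk, which is always strictly smaller. We also show that the radius needed to pass the majority threshold drops to one for preferential attachment trees and rises to order $\log n$ for shape exchangeable trees of bounded degree.
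\end{abstract}

\maketitle

\section{Introduction}

Suppose that a tree grows one vertex at a time, and that each new vertex receives a noisy copy of the colour of its parent. An observer sees the final tree and all its colours, but not the order of arrival, and has to guess the colour of the first vertex. The simplest guess is the more frequent colour. In this paper we determine how far the vertices have to see before a vote among them can improve on this guess.

We start with the model, in the notation of Kardas, Shneer and Wachtel \cite{KSW}.

\begin{defn}[Broadcasting on a unified recursive tree]
The tree $T_n$ has vertex set $[n]=\{1,\dots,n\}$ and root $1$. The vertex $n+1$ chooses the parent $v\in[n]$ with probability proportional to
\[
\alpha\deg_n^+(v)+\beta\mathbf 1_{\{v\ne1\}}+1,
\]
where $\deg^+_n(v)$ is the number of children of $v$. The colour $B_1$ is uniform on $\{-1,1\}$. Every other vertex $v$ gets the colour $B_v$ of its parent with probability $1-q$ and the opposite colour with probability $q$, independently of everything else.
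\end{defn}

The choice $\alpha=\beta=0$ gives the \emph{uniform recursive tree}. The choices $\alpha=\beta\in[0,\infty)\cup\{-\frac13,-\frac14,\dots\}$ give the \emph{shape exchangeable trees}. We always assume that $q\in(0,1)$, and we set
\[
\gamma:=1-2q,\qquad a:=1-\frac{2q(\beta+1)}{\alpha+\beta+1}.
\]
The \emph{majority rule} estimates $B_1$ by the sign of $\Delta_1(n):=\sum_{v\le n}B_v$. Here and below, ties are broken by a fair coin. Let $\Rmaj(n,q)$ be its error probability. Let $R^*(n,q)$ be the Bayes risk, that is, the smallest error probability of an estimator based on the coloured, unlabelled and unrooted tree. The upper limits as $n\to\infty$ are denoted by $\Rmaj(q)$ and $R^*(q)$.

The problem goes back to Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}. For the uniform recursive tree they have shown that $\Rmaj(q)<1/2$ for $q<1/4$ (see also \cite[Section 7.1]{BrDL}) and $\Rmaj(q)=1/2$ for $q\in[1/4,1/2]$, whereas $R^*(q)<1/2$ for all $q<1$. Althaus, Hartung and Steiner \cite{AHS} have proved that $\Rmaj(q)=1/2$ whenever $a\le1/2$ and $\beta\in\{0,\alpha\}$. For $a>1/2$ and $q<1/2$, an explicit bound on $\Rmaj(q)$ for all unified recursive trees has been obtained in \cite{KSW}.

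These papers also contain two variants of the majority, and neither moves the threshold. The majority among the leaves again fails at $q=1/4$, see \cite{ADLV}. The martingale of \cite{KSW} weights each colour by an affine function of the out-degree, and it is shown there to be asymptotically proportional to $\Delta_1(n)$. One may therefore ask whether $a=1/2$ is a barrier for all statistics of this kind, and whether any of them beats the majority when $a>1/2$. The following definition makes this precise.

\begin{defn}[Local vote]
For a coloured tree $\tau$, let $N_r(\tau,v)$ be the coloured ball of radius $r$ around $v$, rooted at $v$ and taken up to isomorphism. A \emph{vote of radius $r$} is a function
\[
V(\tau)=\sum_{v\in\tau}f\bigl(N_r(\tau,v)\bigr),
\]
where $f$ is any real-valued function. It estimates $B_1$ by $\sgn V(T_n)$. We write $\Rloc(n,q,r)$ for the infimum of the error probabilities over all $f$.
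\end{defn}

The function $f$ may depend on $n$ and $q$, and it need not be bounded or symmetric. So the class contains all majorities with locally computed weights, and all linear combinations of counts of coloured subtrees of radius at most $r$. It contains every deterministic message-passing algorithm that runs for $r$ rounds on the unlabelled tree and then adds up the outputs. With rapidly growing weights one can also return the colour of the vertex that maximises a given local score.

Let $\log$ be the natural logarithm and set
\[
\ell_n:=\log_2\log\log n .
\]
We can now state our main result.

\begin{theo}\label{thm:main}
Consider the uniform recursive tree and fix $q\in(0,1)$.
\begin{enumerate}
\item[(i)] If $r_n\le\ell_n-2\log_2\ell_n$, then $\Rloc(n,q,r_n)\to\Rmaj(q)$.
\item[(ii)] If $r_n-\ell_n\to\infty$, then $\Rloc(n,q,r_n)\to R^*(q)$.
\item[(iii)] $R^*(q)<\Rmaj(q)$.
\end{enumerate}
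\end{theo}

Thus the majority rule, which ignores the tree altogether, is asymptotically optimal among all votes up to the radius $(1+o(1))\ell_n$. In particular, for $q\ge1/4$ none of these votes beats a coin. Just above this radius, voting is as good as any estimator that sees the whole tree. We do not determine the behaviour in the window of width $O(\log\ell_n)$ between (i) and (ii).

Our second result shows that the radius needed to pass the threshold $a=1/2$ is governed by the sign of $\alpha$.

\begin{theo}\label{thm:shape}
Consider a shape exchangeable tree, and assume that $q<1/2$ and $a<1/2$.
\begin{enumerate}
\item[(i)] If $\alpha>0$, then $\limsup_n\Rloc(n,q,1)<1/2$.
\item[(ii)] If $\alpha<0$, then there are $c_\alpha,C_\alpha\in(0,\infty)$ such that
\[
\Rloc(n,q,\lfloor c_\alpha\log n\rfloor)\to\frac12
\quad\text{and}\quad
\limsup_{n\to\infty}\Rloc(n,q,\lfloor C_\alpha\log n\rfloor)<\frac12 .
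\]
\end{enumerate}
\end{theo}

For the classical broadcasting problem, in which the root is known and only distant vertices are observed, limits of this type are known for estimators based on colour counts \cite{MP}, for message passing with bounded memory \cite{JKLM} and for low-degree polynomials \cite{KM}. These results motivated our question. In the present model the difficulty is a different one, since the root is observed but cannot be recognised. It is known that the degree does not single out the root of a uniform recursive tree, while several global centrality measures confine it to a set of bounded size, see \cite{BDL,CDL}.

Most of the work goes into Theorem~\ref{thm:main}(i). Since $f$ is arbitrary, neither moment estimates nor limit theorems for urns are available. We show instead that the sign of a local vote is unlikely to change when the edges among the first $K$ vertices are rearranged. The vote then learns nothing about $B_1$ beyond $\Delta_1(K)$. As in the proof of the noise stability of weighted majorities \cite{Peres}, the underlying reason is that one contribution among many comparable ones rarely decides a sign. The obstacle is that the first vertices are older than all the others, so their contribution has no obvious counterpart elsewhere in the tree. Lemma~\ref{lem:compare} overcomes this obstacle.

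In Sections \ref{sec:prelim}--\ref{sec:proof} we assume that $\alpha=\beta=0$. Theorem~\ref{thm:shape} is proved in Section~\ref{sec:shape}. We write w.h.p.\ for ``with probability tending to one''.

\section{Random walk representation and Yule trees}\label{sec:prelim}

We first note that the majority rule makes the best use of the colour imbalance.

\begin{lema}\label{lem:census}
Every randomised estimator of $B_1$ based on $\Delta_1(K)$ has error probability at least $\Rmaj(K,q)$. Moreover, $\Rmaj(K,q)\uparrow\Rmaj(q)$ as $K\to\infty$.
\end{lema}

\begin{proof}
The process $\Delta_1$ is a Markov chain with steps $\pm1$. At time $k$ it moves up from $x$ with probability $\frac12(1+\gamma x/k)$. This kernel is invariant under reflection, so the law of the chain is symmetric after its first zero $\nu$. Hence, given $B_1=1$, we have for $x>0$
\[
\PP(\Delta_1(K)=x)-\PP(\Delta_1(K)=-x)=\PP(\Delta_1(K)=x,\ \nu>K)\ge0 .
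\]
So the sign is a maximum likelihood estimator. Its error probability equals $\frac12\PP(\nu\le K)$, which is non-decreasing in $K$.
\end{proof}

For a rooted tree $\tau$, let $|\tau|$ be its size and $[\tau]_r$ its restriction to depth at most $r$. The \emph{branches} of $\tau$ are the descendant trees of the children of the root. We write $\tau\oplus y$ for $\tau$ with an additional branch $y$. Trees are coloured unless we say otherwise.

In the \emph{Yule tree} $(Y(u))_{u\ge0}$ every vertex produces children at rate one. We call $u$ the \emph{age} of $Y(u)$. Its law is denoted by $\PP_u$ if the root colour is uniform, and by $\PP_u^b$ if the root colour is $b$. Let $\zeta_n$ be the birth time of the $n$th vertex. We use the following standard facts.
\begin{enumerate}
\item[(Y1)] One can take $T_n=Y(\zeta_n)$, and $(\zeta_n)$ is independent of $(T_n)$. The size $|Y(u)|$ is geometric with mean $e^u$, so that $\PP(|Y(u)|\le xe^u)\le x$. The descendant tree of a vertex $w$ has size $(W_w+o(1))e^u$ almost surely, with $W_w>0$. In particular, $\zeta_n-\log n\to-\log W_1$.
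\item[(Y2)] The ages of the branches of $Y(u)$ form a Poisson process of rate one on $[0,u]$. Given these ages and the root colour, the branches are independent Yule trees, whose root colours are noisy copies of the root colour.
\item[(Y3)] Deleting the edges of $T_J$ splits $T_n$ into trees $S_1,\dots,S_J$ rooted at $1,\dots,J$, which we call the \emph{$J$-pieces}. Given $T_J$, their sizes form a uniform composition of $n$ into $J$ positive parts. Given also the sizes, the pieces are independent uniform recursive trees with root colours $B_1,\dots,B_J$.
\end{enumerate}

Let $\pi$ be the conditional law of the position of the root, given the unrooted coloured tree. It does not depend on the colours, and $\pi(v)$ is proportional to the number of increasing labellings that start at $v$, see \cite{SZ,BDL} and \cite[Section 1.1]{ADLV}. Equivalently, if $xw$ is an edge and a fraction $\varphi$ of all vertices lies on the side of $x$, then
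\begin{equation}\label{eq:ratio}
\frac{\pi(x)}{\pi(w)}=\frac{\varphi}{1-\varphi}.
\end{equation}
By conditioning on the size, the same holds under $\PP_u$.

This formula allows us to move the root by a mass transport argument. Call a pair of vertices $(o,z)$ of $\tau$ \emph{$(d,\varepsilon)$-balanced} if they are at distance $d$ and, after the edges between them are deleted, the components of $o$ and $z$ both have at least $\varepsilon|\tau|$ vertices.

\begin{lema}\label{lem:reroot}
Let $\mathcal B$ be a set of rooted trees. Under $\PP_u$, the probability that there is a vertex $z$ such that $(1,z)$ is $(d,\varepsilon)$-balanced and the tree rerooted at $z$ belongs to $\mathcal B$ is at most $\varepsilon^{-d-1}\PP_u(\mathcal B)$.
\end{lema}

\begin{proof}
Condition on the unrooted tree $\tau$ and fix $z$. The vertices $o$ for which $(o,z)$ is balanced have disjoint components, so there are at most $1/\varepsilon$ of them. By \eqref{eq:ratio}, each of them satisfies $\pi(o)\le\varepsilon^{-d}\pi(z)$. So the conditional probability is at most $\varepsilon^{-d-1}\sum_z\pi(z)\mathbf 1\{(\tau,z)\in\mathcal B\}$. The last sum has expectation $\PP_u(\mathcal B)$.
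\end{proof}

Finally, let $Q(X,\lambda):=\sup_x\PP(x\le X\le x+\lambda)$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $X_i$ and $0<\lambda\le\lambda'$,
\begin{equation}\label{eq:KR}
Q\Bigl(\sum_iX_i,\lambda'\Bigr)\le C\,\frac{\lambda'}{\lambda}\Bigl(\sum_i\bigl(1-Q(X_i,\lambda)\bigr)\Bigr)^{-1/2},
\end{equation}
where $C$ is an absolute constant.

\section{Comparison of Yule trees of different ages}\label{sec:ages}

We begin by bounding what the first $r$ generations reveal about the age.

\begin{lema}\label{lem:tv}
For $r\ge0$, $u\ge1$ and $h\ge0$, the total variation distance between the laws of $[\,\cdot\,]_r$ under $\PP^b_u$ and $\PP^b_{u+h}$ is at most $8h\,u^{-2^{-r}}$.
\end{lema}

\begin{proof}
Both trees are coloured by the same rule, so we may ignore the colours. For an uncoloured tree $\tau$ of height at most $r$, put
\[
p_\tau(u):=\PP([Y(u)]_r=\tau),\qquad F_\tau(u):=\int_0^up_\tau(w)\,dw .
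\]
Let $I_r:=\sum_\tau(p_\tau')^2/p_\tau$ be the Fisher information, and let $A_r(T):=\int_0^TuI_r(u)\,du$.

By (Y2), the tree $[Y(u)]_{r+1}$ is described by independent Poisson counts $N_\tau$ with means $F_\tau(u)$, and $\sum_\tau F_\tau(u)=u$. Its likelihood is $e^{-u}\prod_\tau F_\tau^{N_\tau}/N_\tau!$, and its score is $\sum_\tau N_\tau p_\tau/F_\tau-1$. Therefore
\[
I_{r+1}=\sum_\tau p_\tau^2/F_\tau .
\]
Put $G_\tau:=\int_0^Tw\,p_\tau'(w)^2/p_\tau(w)\,dw$. By the Cauchy--Schwarz inequality, for $u\le T$,
\[
up_\tau(u)=\int_0^u\bigl(p_\tau(w)+wp_\tau'(w)\bigr)dw\le F_\tau(u)+\sqrt{TG_\tau F_\tau(u)}.
\]
We multiply by $p_\tau/F_\tau$, integrate over $[0,T]$ and sum over $\tau$. This gives
\[
A_{r+1}(T)\le\sum_\tau\Bigl(F_\tau(T)+2\sqrt{TG_\tau F_\tau(T)}\Bigr)\le T+2T\sqrt{A_r(T)}.
\]
Since $A_0=0$, induction yields $\sqrt{A_r(T)}\le3T^{1-2^{-r}}$ for $T\ge1$.

Let $\delta(u)$ be the distance in question. We may assume that $h\le u$. We have $\delta(w)\le\frac12\int_w^{w+h}\sqrt{I_r}$. Also, $\delta$ is non-increasing, because $[Y(\cdot)]_r$ is a homogeneous Markov process. Averaging over $w\in[u/2,u]$, we obtain
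\[
\delta(u)\le\frac hu\int_{u/2}^{2u}\sqrt{I_r(w)}\,dw\le\frac hu\sqrt{A_r(2u)\log4}\le8h\,u^{-2^{-r}}.\qedhere
\]
\end{proof}

Until the end of Section~\ref{sec:rewire} we assume that $n$ is large, and we set
\begin{equation}\label{eq:param}
t:=\log n,\qquad r:=\lfloor\ell_n-2\log_2\ell_n\rfloor,\qquad m:=15r^5,\qquad \eta:=e^{-r^2/2}.
\end{equation}
Then $2^{-r}\log t\ge r^2$, and every fixed power of $r$ is $o(t)$. Hence Lemma~\ref{lem:tv} has the following consequence.
\begin{enumerate}
\item[(C)] Two Yule trees with the same root colour, whose ages lie in $[t/4,t]$ and differ by at most $2m^4$, can be coupled so that they agree up to depth $r$ with probability at least $1-\eta$.
\end{enumerate}

The effect of an edge on a vote of radius $r$ depends on about $2r$ generations, and (C) does not reach that far. We shall use the additive structure of a vote to control the remaining generations.

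For a vertex $v$ of a rooted tree $\tau$, let $U(\tau,v)$ be the subtree of all vertices within distance $r$ of the path from the root to $v$, with both ends of the path marked. We say that a function $\Phi$ on rooted trees has \emph{order $j$} if, for some real-valued $g$,
\[
\Phi(\tau)=\sum_{v\text{ of depth}\le j}g\bigl(U(\tau,v)\bigr).
\]
The functions of order $0$ are the functions of $[\tau]_r$. If $v\in y$, then $U(\tau\oplus y,v)$ is determined by $U(y,v)$ and $[\tau]_r$. If $v\in\tau$, then it is determined by $(\tau,v)$ and $[y]_r$. Consequently, a function $\Phi$ of order $j\ge1$ has two properties.
\begin{enumerate}
\item[(O1)] For fixed $\tau$, the function $y\mapsto\Phi(\tau\oplus y)$ has order $j-1$.
\item[(O2)] For fixed $\tau$ and fixed $[y_1]_r,\dots,[y_k]_r$, the value $\Phi(\tau\oplus y_1\oplus\dots\oplus y_k)$ has the form $c+\sum_i\phi_i(y_i)$.
\end{enumerate}

The next lemma says that such a function cannot be much larger on an old tree than on a slightly younger one.

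\begin{lema}\label{lem:compare}
Let $\Phi$ have order $j\le r$. Assume that $t/2+j\le u'\le u\le t$ and $u-u'\le2r^5-j$. Then, for all $\lambda\ge0$ and $b\in\{-1,1\}$,
\[
\PP_u^b\bigl(|\Phi|>m^{3j}\lambda\bigr)\le m^{3j}\bigl(\PP_{u'}^b(|\Phi|>\lambda)+\eta\bigr).
\]
\end{lema}

\begin{proof}
For $j=0$ this follows from (C). Let $j\ge1$ and assume the claim for $j-1$. Let $Y'$ have the law $\PP^b_{u'}$ and set $p':=\PP(|\Phi(Y')|>\lambda)$. For an interval $I$, an \emph{$I$-branch} is a Yule tree whose age is uniform on $I$ and whose root colour is a noisy copy of $b$. We use the intervals
\[
I_1:=[u'-1,u'],\qquad I_2:=[u'-1-m^4,u'-1].
\]

We first show that a few extra branches of these ages do little harm. Let $Y''$ be obtained from $Y'$ by adding, independently, $k_1\le1$ $I_1$-branches and $k_2\le m$ $I_2$-branches. Let $M_i$ be the total number of branches with age in $I_i$. By (Y2), the law of $Y''$, together with the ages of its branches, has the density
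\[
(M_1)_{k_1}(M_2)_{k_2}\,m^{-4k_2}
\]
with respect to that of $Y'$, where $(M)_k$ is the falling factorial. If $M_1\le m$ and $M_2\le m^4+m^3$, then this density is at most $3m$. By Poisson tail bounds, each of these two conditions fails for $Y''$ with probability at most $e^{-m}\le\eta$. Thus
\begin{equation}\label{eq:extra}
\PP(|\Phi(Y'')|>\lambda)\le3mp'+2\eta .
\end{equation}

A tree with the law $\PP_u^b$ can be written as $Y=Y'\oplus y_1\oplus\dots\oplus y_N$, where the $y_i$ are independent $[u',u]$-branches and $N$ is Poisson with mean $u-u'\le2r^5$. Here $\PP(N>m)\le e^{-m}\le\eta$. Fix a value $N\le m$. By (C), we can construct independent pairs $(y_i,z_i)$ such that $z_i$ is an $I_2$-branch and $\PP([y_i]_r\ne[z_i]_r)\le\eta$. Put
\[
Y_0:=Y'\oplus z_1\oplus\dots\oplus z_N,
\]
and let $Y_i$ be $Y_0$ with $z_i$ replaced by $y_i$. If all $N$ couplings succeed, then (O2) gives
\[
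\Phi(Y)=\sum_{i=1}^N\Phi(Y_i)-(N-1)\Phi(Y_0).
\]
In this case $|\Phi(Y)|>m^{3j}\lambda$ implies that $|\Phi(Y_i)|>m^{3(j-1)}\lambda$ for some $0\le i\le N$.

For $i=0$, the probability of the latter event is bounded by \eqref{eq:extra}. For $i\ge1$, we condition on $Y'$, on the $z_k$ with $k\ne i$, and on the age and the root colour of $y_i$. By (O1), the induction hypothesis applies to $y_i$, with any point of $I_1$ in place of $u'$. Averaging over this point and using \eqref{eq:extra}, we get
\[
\PP\bigl(|\Phi(Y_i)|>m^{3(j-1)}\lambda\bigr)\le m^{3(j-1)}(3mp'+3\eta).
\]
Altogether,
\[
\PP\bigl(|\Phi(Y)|>m^{3j}\lambda\bigr)\le\eta+m\eta+(3mp'+2\eta)+m^{3j-2}(3mp'+3\eta)\le m^{3j}(p'+\eta).\qedhere
\]
\end{proof}

\section{Rewiring the first vertices}\label{sec:rewire}

Fix $K\ge2$. For rooted trees $S=(S_1,\dots,S_K)$ and an uncoloured tree $\sigma$ on $[K]$, let $\sigma[S]$ be obtained by joining the roots of the $S_i$ along the edges of $\sigma$. If $S$ consists of the $K$-pieces of $T_n$, then $T_n$ is one of the trees $\sigma[S]$.

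\begin{prop}\label{prop:rewire}
Let $S$ consist of the $K$-pieces of $T_n$, and let $r$ be given by \eqref{eq:param}. The probability that $\sgn V(\sigma[S])\in\{-1,0,1\}$ is the same for all $\sigma$ tends to one, uniformly over all votes $V$ of radius $r$.
\end{prop}

We split the proof into three lemmas. All estimates are uniform in $V$, and the constants $c,C>0$ depend only on $K$ and $q$.

Fix two trees $\sigma,\sigma'$ on $[K]$ and put
\[
D(S):=V(\sigma[S])-V(\sigma'[S]).
\]
The ball of radius $r$ around a vertex of depth at least $r$ in $S_i$ lies inside $S_i$, so such vertices do not contribute to $D$. Hence $D$ depends only on $[S_1]_{2r},\dots,[S_K]_{2r}$. Moreover, it has order $r$ in each $S_i$ when the other arguments are fixed.

Next we define the scale on which $V$ fluctuates. Set
\[
J:=\lfloor e^{r^5}\rfloor,\qquad u_0:=\log(n/J),\qquad p:=e^{-r^4},\qquad H:=m^{3rK}=e^{O(r\log r)}.
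\]
Let $\mu(|\tau|,[\tau]_{2r})$ be a conditional median of $V(\tau)$ under $\PP_{u_0}$, given $|\tau|$ and $[\tau]_{2r}$. Put
\[
X(\tau):=V(\tau)-\mu(|\tau|,[\tau]_{2r}),
\]
and choose a quantile $\lambda\in[0,\infty)$ such that
\begin{equation}\label{eq:lambda}
\PP_{u_0}(|X|>\lambda)\le p\le\PP_{u_0}(|X|\ge\lambda).
\end{equation}

The first lemma bounds the effect of rewiring for pieces of age close to $u_0$.

\begin{lema}\label{lem:young}
Fix colours $b_1,\dots,b_K$. Let $u'$ be uniform on $[u_0-2,u_0-1]$ and, given $u'$, let the $S_i$ be independent with the laws $\PP_{u'}^{b_i}$. Then $\PP(|D(S)|>2\lambda)\le Ce^{-r^2}$.
\end{lema}

\begin{proof}
The density of $\zeta_K$ is bounded below on $[1,2]$, and $T_K$ is isomorphic to any given rooted coloured tree of size $K$ with positive probability. So the laws of $\sigma[S]$ and $\sigma'[S]$, rooted at $1$, are bounded by $C\,\PP_{u_0}$.

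Let $d:=2r+1$. Let $z$ be the vertex of $S_1$ reached from its root by passing $d$ times to the eldest child. Its birth time is a sum of $d$ standard exponential variables, and it exceeds $3r^2$ with probability at most $2^de^{-3r^2/2}\le e^{-r^2}$. By (Y1) and Markov's inequality, the following holds outside an event of probability $Ce^{-r^2}$: the vertex $z$ exists, its descendant tree and $S_2$ both have at least $e^{u'-4r^2}$ vertices, and $\sum_i|S_i|\le e^{u'+r^2}$. Then $(1,z)$ is $(d,e^{-5r^2})$-balanced in both $\sigma[S]$ and $\sigma'[S]$.

We apply Lemma~\ref{lem:reroot} with $\mathcal B=\{|X|>\lambda\}$. Outside a further event of probability $Ce^{5r^2(d+1)}p\le Ce^{-r^2}$, both trees satisfy $|X|\le\lambda$ when rerooted at $z$. The two rerooted trees have the same size, and they agree up to depth $2r$. So $\mu$ takes the same value on them. Since $V$ does not depend on the root, it follows that $|D(S)|\le2\lambda$.
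\end{proof}

We now transfer this bound to the pieces of $T_n$, which are older.

\begin{lema}\label{lem:old}
For the $K$-pieces $S$ of $T_n$ we have $|D(S)|\le2H\lambda$ w.h.p.
\end{lema}

\begin{proof}
First let $S$ consist of the $K$-pieces of $Y(\zeta_K+t)$. Given $T_K$, they are independent Yule trees of age $t$. If $u'\in[u_0-2,u_0-1]$, then $t-u'\le r^5+2$. So we may apply Lemma~\ref{lem:compare} with $j=r$ to each of the $K$ arguments of $D$ in turn. Averaging over $u'$ and using Lemma~\ref{lem:young}, we obtain
\begin{equation}\label{eq:poissonised}
\PP(|D(S)|>2H\lambda)\le H\bigl(Ce^{-r^2}+K\eta\bigr)\le e^{-r^2/3}.
\end{equation}

It remains to pass to a fixed size. We have $Y(\zeta_K+t)=T_N$, where $N$ is independent of $(T_k)$ and is a sum of $K$ independent geometric variables with mean $n$. In particular, $\PP(N=k)\ge c/n$ for $n\le k\le2n$.

Put $L:=\lfloor e^{3r}\rfloor$. The depth of the vertex $L$ is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1{L-1}$, see \cite{Dev}. Hence it exceeds $2r+K$ w.h.p. Let $E_k$ be the event that this happens and that the $K$-pieces of $T_k$ satisfy $|D|>2H\lambda$. When $L$ is so deep, its descendants do not affect $D$. Thus $E_k$ is a condition on $T_L$ and the first $L-1$ of the $L$-pieces, and it is the same condition for every $k$.

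By (Y3), the probability of any feasible value of these data depends on $k$ only through the factor $\binom{k-1}{L-1}^{-1}$. So, for $n\le k\le n+n/L$,
\[
\PP(E_k)\ge\PP(E_n)\prod_{i=1}^{L-1}\frac{n-i}{k-i}\ge e^{-2}\,\PP(E_n).
\]
Summing over these $k$ and using \eqref{eq:poissonised}, we conclude that $\PP(E_n)\le CLe^{-r^2/3}\to0$.
\end{proof}

The total vote is typically much larger than this bound.

\begin{lema}\label{lem:anti}
If $\lambda>0$, then $|V(T_n)|>2H\lambda$ w.h.p.
\end{lema}

\begin{proof}
In this proof $S_1,\dots,S_J$ are the $J$-pieces of $T_n$. Let $\mathcal G$ be generated by $T_J$ and by all $|S_i|$ and $[S_i]_{2r}$. The difference $V(T_n)-\sum_iV(S_i)$ comes from vertices of depth less than $r$ in their pieces, so it is $\mathcal G$-measurable. Hence so is $V(T_n)-\sum_iX(S_i)$.

Given $\mathcal G$, the variables $X(S_i)$ are independent and have median zero, by (Y1) and (Y3). Let $\chi_i:=\PP(|X(S_i)|\ge\lambda\mid\mathcal G)$. This is a fixed function of $(|S_i|,[S_i]_{2r})$. An interval of length $\lambda/2$ either misses $0$ or is contained in $(-\lambda,\lambda)$. Therefore, given $\mathcal G$,
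\[
Q(X(S_i),\lambda/2)\le\max\{1/2,1-\chi_i\}\le1-\chi_i/2 .
\]
By \eqref{eq:KR},
\[
\PP\bigl(|V(T_n)|\le2H\lambda\mid\mathcal G\bigr)\le CH\Bigl(\sum_{i<J}\chi_i\Bigr)^{-1/2}.
\]
Since $HJ^{-1/4}\to0$, it suffices to show that $\sum_{i<J}\chi_i\ge\sqrt J$ w.h.p.

By \eqref{eq:lambda}, there is a colour $b$ with $\PP^b_{u_0}(|X|\ge\lambda)\ge p$. Each new vertex has the colour $b$ with conditional probability at least $\min\{q,1-q\}$. So w.h.p.\ at least $cJ$ of the vertices $i<J$ have this colour. Fix such a tree $T_J$. Suppose first that $S_1,\dots,S_{J-1}$ are independent with the laws $\PP_{u_0}^{B_i}$. Then the $\chi_i$ are independent, take values in $[0,1]$, and their sum has mean at least $cpJ\ge2\sqrt J$. By Chernoff's bound, the sum is less than $\sqrt J$ with probability at most $e^{-\sqrt J/4}$.

The true sizes are distributed as $J$ independent geometric variables with parameter $\theta=J/n$, conditioned to have the sum $n$. This condition has probability $\theta\,\PP(\Bin(n,\theta)=J)$, and the last variable takes any given value with probability at most $\theta$. So the true law of $(S_1,\dots,S_{J-1})$ has a density at most $1/\PP(\Bin(n,\theta)=J)$ with respect to the product law. This is at most $6J$, since $J$ is both the mean and the mode of $\Bin(n,\theta)$. As $6Je^{-\sqrt J/4}\to0$, the proof is complete.
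\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rewire}]
There are finitely many pairs $(\sigma,\sigma')$, and $\lambda$ does not depend on the pair. By Lemma~\ref{lem:old}, w.h.p.\ all values $V(\sigma[S])$ are within $2H\lambda$ of $V(T_n)$. If $\lambda=0$, they are equal. If $\lambda>0$, they have the same sign w.h.p.\ by Lemma~\ref{lem:anti}.
\end{proof}

\section{Local estimates for subtree sizes}\label{sec:sizes}

We turn to radii above $\ell_n$. By \eqref{eq:ratio}, the Bayes estimator is built from the relative sizes of subtrees, and our aim is to read these sizes off a small ball. Colours play no role in this section. We put $t:=\log n$ and $\rho:=\lceil\ell_n\rceil$, and $C$ denotes absolute constants.

We first construct a test for the age. Its first step is a degree threshold, as in \cite{DLM}. Each further step counts the children that passed the previous one, and replaces the uncertainty about the age by its square root.

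\begin{lema}\label{lem:test}
For every $T\in[64,t]$ there is a set $\mathcal A$ of rooted trees with the following properties. Membership in $\mathcal A$ depends only on $[\,\cdot\,]_\rho$ and is preserved when vertices are added. Moreover, $\PP_u(\mathcal A)\ge1/2$ for $u\ge T$, and
\[
\int_0^{T-x}\PP_u(\mathcal A)\,du\le256\,e^{-x/128},\qquad0\le x\le T.
\]
\end{lema}

\begin{proof}
Let $L_0:=T$, $L_{j+1}:=4\sqrt{L_j}$ and $u_j:=T-L_j$. We stop at the first $j$ with $L_j<64$. Since $L_j=16(T/16)^{2^{-j}}$, this index is at most $\rho$. Before stopping we have $L_{j+1}\le L_j/2$.

Let $\mathcal A_0$ consist of all rooted trees. Given $\mathcal A_j$, put
\[
p_j(u):=\PP_u(\mathcal A_j),\qquad\Lambda_j(u):=\int_0^up_j(w)\,dw,\qquad y:=\Lambda_j(u_{j+1}),\qquad k:=\lfloor y\rfloor .
\]
Let $\mathcal A_{j+1}$ consist of the trees with at least $k$ branches in $\mathcal A_j$. By (Y2),
\[
p_{j+1}(u)=\PP\bigl(\Poi(\Lambda_j(u))\ge k\bigr)=\PP\bigl(\Gamma_k\le\Lambda_j(u)\bigr),
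\]
where $\Gamma_k$ is a sum of $k$ standard exponential variables. All $p_j$ are non-decreasing. By induction, all $p_j$ and $\Lambda_j$ are log-concave. Indeed, integration preserves log-concavity \cite{Pre}, and $s\mapsto\log\PP(\log\Gamma_k\le s)$ is concave and increasing because $\log\Gamma_k$ has a log-concave density.

We claim that
\begin{equation}\label{eq:invariant}
p_j(u_j)\ge1/2\quad\text{and}\quad\Lambda_j(u_j)\le L_j .
\end{equation}
This is clear for $j=0$. If it holds for $j$ and $L_j\ge64$, then $16\le L_j/4\le y\le2L_j$. Since $k$ is a median of $\Poi(k)$, we get $p_{j+1}(u_{j+1})\ge1/2$. The slope of $\log\Lambda_j$ at $u_{j+1}$ is at least $1/(2y)$, so $\Lambda_j(u_{j+1}-x)\le ye^{-x/(2y)}$ for $x\ge0$. Consequently,
\[
\Lambda_{j+1}(u_{j+1})\le\int_0^\infty\PP\bigl(\Gamma_k\le ye^{-x/(2y)}\bigr)dx=2y\,\EE\log^+\frac y{\Gamma_k}\le2y\,\EE\Bigl|\frac y{\Gamma_k}-1\Bigr|.
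\]
For $y\ge16$ we have
\[
\EE\Bigl(\frac y{\Gamma_k}-1\Bigr)^2=\frac{y^2}{(k-1)^2(k-2)}+\Bigl(\frac y{k-1}-1\Bigr)^2\le\frac2y .
\]
Thus $\Lambda_{j+1}(u_{j+1})\le2\sqrt{2y}\le L_{j+1}$, and \eqref{eq:invariant} follows.

Take $\mathcal A:=\mathcal A_j$ for the final $j$. For $x\le L_j$ we have $\Lambda_j(T-x)\le2L_j$. For $x\ge L_j$, log-concavity and \eqref{eq:invariant} give $\Lambda_j(T-x)\le L_je^{-(x-L_j)/(2L_j)}$. Since $L_j<64$, the lemma is proved.
\end{proof}

Call a rooted tree \emph{$T$-heavy} if at least $256$ of its branches are in $\mathcal A$. Call a vertex $T$-heavy if its descendant tree is. This property is decided by $\rho+1$ generations and is preserved by growth. By (Y2) and Lemma~\ref{lem:test}, the probability $h(u)$ that $Y(u)$ is $T$-heavy satisfies
\begin{equation}\label{eq:heavy}
h(T-x)\le Ce^{-2x},\qquad h(T+x)\ge\PP\bigl(\Poi(x/2)\ge256\bigr),\qquad x\ge0 .
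\end{equation}
The mean birth rate at time $w$ is $e^w$. Hence, for $s\ge x\ge0$,
\begin{equation}\label{eq:late}
\EE\,\#\{\text{$T$-heavy vertices of $Y(T+x)$ born after time $s$}\}\le Ce^{2x-s}.
\end{equation}

We use this first to select the vertices that will vote.

\begin{lema}\label{lem:voters}
For every $\varepsilon>0$ there are a constant $M$ and sets $\mathcal H_n\subseteq[n]$ such that the event $\{v\in\mathcal H_n\}$ is decided by $N_{\rho+1}(T_n,v)$, by the same rule for all $v$, and $\PP(1\in\mathcal H_n\subseteq[M])\ge1-\varepsilon$ for all large $n$.
\end{lema}

\begin{proof}
Choose $y$ such that $\PP(|\zeta_n-t|>y)\le\varepsilon/4$ for large $n$. Choose $x>y$ such that $\PP(\Poi((x-y)/2)\le256)\le\varepsilon/4$, and take $T=t-x$. Let $v\in\mathcal H_n$ if at least $257$ branches of the tree rerooted at $v$ are in $\mathcal A$.

The root satisfies this condition already in $Y(t-y)$ with probability at least $1-\varepsilon/4$. Every vertex of $\mathcal H_n$ is $T$-heavy, since at most one of its branches contains its parent. By \eqref{eq:late}, there is a constant $s$ such that all $T$-heavy vertices of $Y(t+y)$ are born by time $s$ with probability at least $1-\varepsilon/4$. It remains to choose $M$ with $\PP(|Y(s)|>M)\le\varepsilon/4$.
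\end{proof}

With a slightly lower threshold, the heavy vertices form a representative sample of the tree. The next lemma is a triangular-array version of the law of large numbers for branching processes counted with a characteristic, cf.\ \cite{Ner}.

\begin{lema}\label{lem:lln}
Let $T=t-x_n$, where $x_n\to\infty$ and $x_n\le t/2$. Let $Z_w(u)$ be the number of $T$-heavy vertices in the descendant tree of $w$ in $Y(u)$. Then, for every fixed $w$,
\[
Z_1(\zeta_n)\to\infty\quad\text{and}\quad\frac{Z_w(\zeta_n)}{Z_1(\zeta_n)}\to\frac{W_w}{W_1}\qquad\text{in probability.}
\]
Moreover, w.h.p.\ all $T$-heavy vertices of $T_n$ have labels at most $e^{4x_n}$.
\end{lema}

\begin{proof}
By \eqref{eq:heavy}, the numbers $\kappa_n:=\int_0^\infty e^{T-u}h(u)\,du$ are bounded away from $0$ and $\infty$. Fix $x>0$, and let $Z^\circ$ be the number of $T$-heavy vertices of $Y(T+x)$ other than the root. Then
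\[
\EE Z^\circ=\int_0^{T+x}e^{T+x-u}h(u)\,du\in[\kappa_ne^x-1,\kappa_ne^x].
\]
By \eqref{eq:late}, for every $s\ge x$ the variable $Z^\circ$ is at most $|Y(s)|$ plus a variable with mean at most $Ce^{2x-s}$. So $Z^\circ$ is uniformly integrable in $n$.

Fix $y\in\mathbb R$ and put $s_n:=x_n+y-x$. At time $s_n$ the descendant tree of $w$ has $M_n\sim W_we^{s_n}$ vertices. By time $t+y$ they have grown independent Yule trees of age $T+x$. Thus $Z_w(t+y)$ is a sum of $M_n$ independent copies of $Z^\circ$, plus a term in $[0,M_n]$. The weak law of large numbers for uniformly integrable arrays shows that w.h.p.
\[
\bigl|Z_w(t+y)/M_n-\kappa_ne^x\bigr|\le2 .
\]
Since $x$ is arbitrary, $Z_w(t+y)/(\kappa_ne^{x_n})\to e^yW_w$ in probability. The left hand side is monotone in $y$, so the convergence is uniform for $y$ in compact sets. As $\zeta_n-t\to-\log W_1$, we get $Z_w(\zeta_n)/(\kappa_ne^{x_n})\to W_w/W_1$. This proves the first claim.

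For the second one, fix $y>0$ and apply \eqref{eq:late} with $x=x_n+y$ and $s=3x_n$. W.h.p.\ all $T$-heavy vertices of $Y(t+y)$ belong to $Y(3x_n)$, and $|Y(3x_n)|\le e^{4x_n}$. Since $\zeta_n-t$ is tight, the claim follows.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection*{Proof of (i)}
A vote of radius $r_n$ is also a vote of any larger radius. So we may assume that $r_n$ is the radius $r$ from \eqref{eq:param}. Fix $K\ge2$, let $S$ consist of the $K$-pieces of $T_n$, and let $\sigma^*$ be an independent uniformly chosen tree on $[K]$. By Proposition~\ref{prop:rewire}, $\sgn V(T_n)=\sgn V(\sigma^*[S])$ w.h.p., uniformly in $V$.

The law of $\sigma^*$ is invariant under permutations of $[K]$. By (Y3), the conditional law of the unlabelled tree $\sigma^*[S]$, given the coloured tree $T_K$, therefore depends only on $\Delta_1(K)$. So $\sgn V(\sigma^*[S])$ is a randomised estimator based on $\Delta_1(K)$. By Lemma~\ref{lem:census},
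\[
\liminf_{n\to\infty}\Rloc(n,q,r_n)\ge\Rmaj(K,q),
\]
and the right hand side tends to $\Rmaj(q)$ as $K\to\infty$. The majority rule is a vote of radius zero, which gives the matching upper bound.

\subsection*{Proof of (ii)}
The unlabelled tree $T_{n+1}$ is obtained from the unlabelled tree $T_n$ by a random operation that does not use the root. Hence $R^*(n,q)$ is non-decreasing and converges to $R^*(q)$. Let $\bar B:=\sum_w\pi(w)B_w$ be the posterior mean of $B_1$. For every estimator $\widehat B$,
\begin{equation}\label{eq:excess}
\PP(\widehat B\ne B_1)-R^*(n,q)=\EE\bigl[|\bar B|\,\mathbf 1\{\widehat B\bar B<0\}\bigr].
\end{equation}

We first show that small subtrees carry little posterior mass. Let $xw$ be an edge with a fraction $\varphi\le1/4$ of the vertices on the side of $x$. Orient this side away from $x$. By \eqref{eq:ratio}, the children of any vertex $y$ on this side have total mass at most $\pi(y)/3$. Therefore
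\begin{equation}\label{eq:small}
\pi(x)\le\tfrac43\varphi\,\pi(w),\qquad\pi(\text{side of }x)\le\tfrac32\pi(x)\le2\varphi\,\pi(w).
\end{equation}
Fix $\delta\in(0,1/4]$. Let $g(w)$ be the fraction of vertices that lie in components of $T_n\setminus\{w\}$ of size at most $\delta n$, and put $G:=\sum_w\pi(w)g(w)$. The expected number of branches of $T_n$ of size $k<n$ is $1/k$. Hence $\EE G=\EE g(1)\le\delta$.

Reroot the tree at a vertex $v$, and let $\varphi_w$ be the fraction of vertices in the resulting descendant tree of $w$. Define
\begin{equation}\label{eq:truncated}
\bar B_v:=\frac{\sum_{w:\varphi_w>\delta}\psi_wB_w}{\sum_{w:\varphi_w>\delta}\psi_w},\qquad
\psi_w:=\prod_{x\in(v,w]}\frac{\varphi_x}{1-\varphi_x},
\end{equation}
where $(v,w]$ is the path from $v$ to $w$ without $v$. By \eqref{eq:ratio}, $\psi_w=\pi(w)/\pi(v)$. By \eqref{eq:small}, the omitted vertices have total mass at most $2G$. So $|\bar B_v-\bar B|\le4G$ for every $v$.

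We now approximate $\bar B_v$ locally. Put
\[
\omega_n:=\min\{r_n-\rho-1,\rho\}\to\infty,\qquad x_n:=\tfrac14\log\omega_n,\qquad T:=t-x_n .
\]
In the tree rerooted at $v$, mark the $T$-heavy vertices within distance $\omega_n$ of $v$. Let $\hat\varphi_w$ be the fraction of the marked vertices that lie in the descendant tree of $w$. Define $\hat B_v$ by \eqref{eq:truncated} with $\hat\varphi$ in place of $\varphi$, and set $\hat B_v:=0$ if a denominator vanishes. Then $\hat B_v$ is a function of $N_{r_n}(T_n,v)$.

We claim that $\hat B_v-\bar B_v\to0$ in probability for every fixed $v$. Rerooting changes the descendant trees of at most $v$ vertices. By the last part of Lemma~\ref{lem:lln}, w.h.p.\ the marked set differs from the set of $T$-heavy vertices of $T_n$ in at most $v$ elements. The first part of that lemma then shows that, for each fixed $w$, the fractions $\hat\varphi_w$ and $\varphi_w$ have the same limit in probability. For $w\ne v$ this limit almost surely avoids $0$, $\delta$ and $1$, because $W_i/W_1$ has a beta distribution for $i\ge2$.

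To deal with large labels, take $J\ge v$. The descendant tree of any $w>J$ lies within one $J$-piece. The true and the marked fractions of the $J$-pieces converge to a common vector, which is uniform on the simplex. If $J$ is large, all its entries are less than $\delta$ with probability close to one. In that case both versions of \eqref{eq:truncated} involve only vertices $w\le J$, and they are the same function of finitely many fractions. This function is continuous at the limit point, and the claim follows.

Finally, take $\mathcal H_n$ from Lemma~\ref{lem:voters} and consider the vote
\[
V(T_n):=\sum_{v\in\mathcal H_n}\hat B_v ,
\]
which has radius $r_n$. If $1\in\mathcal H_n\subseteq[M]$ and $V(T_n)\bar B\le0$, then
\[
|\bar B|\le\max_{v\le M}|\hat B_v-\bar B|\le4G+\max_{v\le M}|\hat B_v-\bar B_v| .
\]
By \eqref{eq:excess}, $0\le\Rloc(n,q,r_n)-R^*(n,q)\le\varepsilon+4\delta+o(1)$. Since $\varepsilon$ and $\delta$ are arbitrary, (ii) is proved.

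\subsection*{Proof of (iii)}
Let $K=9+8M$ with $M\ge2$. Let $E$ be the event that $T_K$ has the following form: the root has eight children, these nine vertices have the colour $1$, and each of the eight children has $M$ children of colour $-1$. Then $\PP(E)>0$.

Given $E$, the fractions of vertices in the $K$-piece $S_1$ and in the descendant trees of the eight children converge to a Dirichlet vector with parameters $(1,M+1,\dots,M+1)$. Fix $M$ so large that, for large $n$, all nine fractions are at most $1/4$ with conditional probability at least $3/4$.

Suppose that this happens. Let $\pi'$ be the posterior mass of the eight children and $\pi''$ that of the other children of the root. By \eqref{eq:small}, $\pi''\le\pi(1)/3$, and the vertices of depth at least two have mass at most $(\pi'+\pi'')/2$. Hence
\[
\bar B\ge\pi(1)+\tfrac12\pi'-\tfrac32\pi''\ge\tfrac12\bigl(\pi(1)+\pi'\bigr)
\quad\text{and}\quad
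1\le\tfrac32\bigl(\pi(1)+\pi'\bigr),
\]
so that $\bar B\ge1/3$.

On the other hand, $\Delta_1(K)<0$ on $E$. By the reflection argument of Lemma~\ref{lem:census}, the majority rule returns $-1$ with conditional probability at least $1/2$. So both events occur with conditional probability at least $1/4$, and \eqref{eq:excess} gives
\[
\Rmaj(q)-R^*(q)\ge\PP(E)/12>0 .
\]
This completes the proof of Theorem~\ref{thm:main}.

\section{Shape exchangeable trees}\label{sec:shape}

In this section we prove Theorem~\ref{thm:shape}. If a vertex $v$ is selected without looking at the colours, then
\begin{equation}\label{eq:single}
\PP(B_v\ne B_1)=\tfrac12\bigl(1-\EE\gamma^{\operatorname{dist}(1,v)}\bigr),
\end{equation}
and $\gamma>0$ by assumption.

Let $\alpha>0$. The attachment weights are then proportional to $\deg(v)+1/\alpha$. In this model there is almost surely a vertex that is the unique vertex of maximal degree for all large $n$, see \cite{Mori,Gal}. Whenever the maximum is unique, the vote $\sum_vn^{\deg(v)}B_v$ returns the colour of the maximiser. So (i) follows from \eqref{eq:single}.

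From now on $\alpha=\beta=-1/(d+1)$ with $d\ge2$, so that $a=(d\gamma-1)/(d-1)$. The tree $T_n$ grows inside the $(d+1)$-regular tree, and each step adds a uniformly chosen vertex of the outer boundary. We may colour the whole regular tree in advance.

In continuous time, each boundary vertex is added at rate one. The boundary then grows exponentially at rate $d-1$, so w.h.p.\ the $n$th vertex arrives at a time in $[d^{-1}\log n,2\log n]$. A given vertex of depth $h$ arrives at a time distributed as $\Gamma_h$, and
\[
\PP(\Gamma_h>u)\le2^he^{-u/2},\qquad\PP(\Gamma_h\le u)\le u^h/h!\,.
\]
Union bounds now give $c_\alpha,C_\alpha>0$ such that w.h.p.\ $T_n$ contains all vertices of depth at most $7c_\alpha\log n$ and has diameter at most $C_\alpha\log n$.

With radius $\lfloor C_\alpha\log n\rfloor$, every vertex sees the whole tree w.h.p., and it can vote for the sum of the colours of the (one or two) centroids. The fractions of the $d+1\ge3$ branches of the root have a Dirichlet limit. So the root is the only centroid with probability bounded away from zero, and \eqref{eq:single} gives the second claim in (ii). This is the centroid rule of \cite{ADLV}.

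For the first claim, put $r:=\lfloor c_\alpha\log n\rfloor$ and fix $K$. The tree $T_K$ has $k:=(d-1)K+2$ boundary vertices. Let $S=(S_1,\dots,S_k)$ be their descendant trees in $T_n$, in uniformly random order. A \emph{core} is a coloured tree with $K$ vertices and with half-edges numbered $1,\dots,k$, in which all degrees are $d+1$. For a core $\sigma$, let $\sigma[S]$ be obtained by attaching $S_i$ to the $i$th half-edge.

\begin{lema}\label{lem:core}
W.h.p., uniformly over all votes $V$ of radius $r$, the value $\sgn V(\sigma[S])$ is the same for all cores $\sigma$.
\end{lema}

\begin{proof}
The constants $c,C>0$ now depend on $d$, $K$ and $q$. The quantity
\[
\osc(S):=\max_{\sigma,\sigma'}|V(\sigma[S])-V(\sigma'[S])|
\]
depends only on the trees $[S_i]_{2r}$. Let $\mathbb Q$ be the law under which these are complete $d$-ary trees, coloured by independent broadcasting processes with uniform root colours. Fix $\varepsilon\in(0,1)$ and choose $\lambda\ge0$ such that
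\[
\mathbb Q(\osc>\lambda)\le\varepsilon\le\mathbb Q(\osc\ge\lambda).
\]
Let $F$ be the event that $T_n$ contains all vertices of depth at most $7r$. Given the uncoloured growth process, on $F$ the law of $([S_i]_{2r})_{i\le k}$ is at most $2^k\mathbb Q$. Hence
\[
\PP(\osc(S)>\lambda)\le2^k\varepsilon+o(1).
\]
Since $\varepsilon$ is arbitrary, it suffices to show that $|V(T_n)|>\lambda$ w.h.p.\ if $\lambda>0$.

Below each vertex of depth $r$ in the regular tree, fix one vertex of depth $4r$. This gives vertices $x_1,\dots,x_M$ with $M\ge2^r$. We may assume that their descendant trees in $T_n$ all have at least $K$ vertices. The first $K$ vertices of the descendant tree of $x_j$ form a core $\sigma_j$. Here the edge to the parent of $x_j$ gets the number $k$, and the other half-edges are numbered at random.

Let $\mathcal G$ be generated by everything except these cores: the coloured tree outside the descendant trees of the $x_j$, and the coloured trees at the half-edges $1,\dots,k-1$ of each core, without arrival times. Given their sizes, the uncoloured descendant trees of the $x_j$ are independent. In each of them, the trees at the half-edges are independent of the uncoloured core. The colours contribute one further factor for each $j$, and it lies between $c$ and $1$. So, given $\mathcal G$, the cores $\sigma_j$ are independent, and each takes every value with probability at least $c$.

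No ball of radius $r$ meets two cores. Hence, given $\mathcal G$, the vote has the form $\sum_j\phi_j(\sigma_j)$. Let $O_j:=\max\phi_j-\min\phi_j$. If $O_j\ge\lambda$, then $Q(\phi_j(\sigma_j),\lambda/2)\le1-c$. By \eqref{eq:KR},
\[
\PP\bigl(|V(T_n)|\le\lambda\mid\mathcal G\bigr)\le C\,\bigl(\#\{j:O_j\ge\lambda\}\bigr)^{-1/2}.
\]

It remains to count these indices. Condition on the uncoloured growth process, assume that $F$ holds, and condition on the colours up to depth $r$. The number $O_j$ is the value of $\osc$ on the $k$ trees adjacent to the $j$th core. Cut at depth $2r$, these are complete $d$-ary trees, and they lie strictly below the ancestor of $x_j$ of depth $r$. So the $O_j$ are conditionally independent. The law of a broadcasting process with a uniform root colour does not depend on the position of the root. It follows that the law of the colours of these $k$ trees is at least $c\,\mathbb Q$. Thus each event $\{O_j\ge\lambda\}$ has conditional probability at least $c\varepsilon$, and the number of such $j$ tends to infinity in probability.
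\end{proof}

Let $\Sigma$ be the sum of the colours of the $k$ boundary vertices of $T_K$, and let $\sigma^*$ be an independent uniformly chosen core. The uncoloured trees $S_i$ are exchangeable and independent of $T_K$. So $\sgn V(\sigma^*[S])$ is a randomised estimator based on $\Sigma$. By Lemma~\ref{lem:core}, it suffices to show that the total variation distance between the laws of $\Sigma$ given $B_1=1$ and given $B_1=-1$ tends to zero as $K\to\infty$.

We use the percolation representation from \cite[Section 2.1]{ADLV}. Each edge is open with probability $\gamma$. An open edge copies the colour, and a closed edge gives the child a fresh uniform colour. Let $N_0$ be the number of boundary vertices joined to the root by open edges. Let $N_1$ be the number of boundary vertices whose own edge is closed, so that $N_1$ has the law $\Bin(k,2q)$. Then $\Sigma$ is the sum of $N_0B_1$, of $N_1$ independent signs, and of a term that involves neither $B_1$ nor these signs. So the total variation distance is at most $\EE\min\{1,N_0/\sqrt{N_1}\}$.

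Let $N'(j)$ be the number of boundary vertices of $T_j$ whose parent is joined to the root by open edges. If one of them is added to the tree, it is replaced by $d$ such vertices with probability $\gamma$ and by none otherwise. Hence
\[
\EE N_0\le\EE N'(K)=(d+1)\prod_{j=1}^{K-1}\Bigl(1+\frac{d\gamma-1}{(d-1)j+2}\Bigr)=O(K^a).
\]
This is the product that normalises the martingale in \cite{KSW}. Since $a<1/2$, we conclude that $N_0/\sqrt{N_1}\to0$ in probability. The proof of Theorem~\ref{thm:shape} is complete.

\end{document}
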